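\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\prox}{\operatorname{\mathbf{prox}}}

\title{\LARGE \bf Online Stochastic Convex Optimization under Wasserstein Drift: Leaving One Batch Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the data distribution drifts over time, gradients have to be estimated from recent samples. Shames and Farokhi bounded the expected error of such an estimate under Wasserstein drift and built their guarantees for the online proximal-gradient method on this bound. Their proof rests on the Fournier--Guillin concentration theorem. We give a half-page proof that needs no result on the convergence of empirical measures: we rerun the method with one batch gradient replaced by its expectation, and compute a variance. Second moments suffice in place of exponential ones. For a window of $q$ batches, each with $m$ samples in $\R^{n_w}$, the sampling error improves from order $qm^{-1/\max\{2,n_w\}}$ to order $m^{-1/2}$. We then derive the tracking and regret bounds. Two of the original statements need corrections, and an example shows that these cannot be avoided.
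\end{abstract}

\section{Introduction}
Consider the sequence of problems
\[
\min_{x\in\R^{n_x}} F_t(x)+h(x),\qquad F_t(x):=\E^{w\sim\PP_t}\{f(x,w)\},
\]
where $h$ is a convex penalty or the indicator of a convex set, and the unknown distribution $\PP_t$ on $\R^{n_w}$ moves by at most $\rho$ per step in Wasserstein distance. A batch of $m$ samples arrives at each step. The decision $x_t$ is updated by a proximal step along $\eta_t$, the average sample gradient over the last $q$ batches.

The central estimate of Shames and Farokhi~\cite[Theorem~1]{SF} concerns the error of this gradient. Suppose that the partial derivatives $\partial f/\partial x_i$ are $L_w$-Lipschitz in $w$ and that
\begin{equation}\label{eq:light}
\E^{w\sim\PP_t}\{\exp(\|w\|^a)\}\le A\quad\text{for some $a>1$, $A<\infty$ and all $t$.}
\end{equation}
With $d:=\max\{2,n_w\}$, the theorem states that
\begin{equation}\label{eq:SF}
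\E\|\nabla F_t(x_t)-\eta_t(x_t)\|\le\Delta:=\frac{L_w(q-1)\rho}{2}+qn_xL_w\kappa_m,
\qquad
\kappa_m:=\frac{c_1\Gamma(1/d)}{d(c_2m)^{1/d}}+\frac{c_1\Gamma(1/a)}{a(c_2m)^{1/a}}.
\end{equation}
The constants $c_1,c_2>0$ come from a concentration theorem of Fournier and Guillin~\cite{FG} and depend only on $a$, $A$ and $n_w$. (The uniformity of~\eqref{eq:light} in $t$ is implicit in~\cite{SF}, where $c_1,c_2$ do not depend on $t$.)

The difficulty in~\eqref{eq:SF} is that, for $q>1$, the point $x_t$ was computed from the same samples that appear in $\eta_t$. The original proof overcomes this by controlling the empirical averages of all Lipschitz functions at once. We observe that the dependence is too weak to require that. A batch enters only $q$ updates, each time with weight $1/q$, and the updates are nonexpansive. Its total influence is therefore that of a single step, and costs at most a factor of two over the error at a deterministic point.

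Two statements in~\cite{SF} need care. First, the proof of~\eqref{eq:SF} given there works one coordinate at a time and establishes it in the maximum norm. In the Euclidean norm,~\eqref{eq:SF} is false in general unless the drift term is multiplied by $\sqrt{n_x}$. We prove both valid forms. Second, the regret bound for the penalty method~\cite[Theorem~3]{SF} is false as printed, and we prove a corrected version. Section~\ref{sec:example} gives the counterexamples.

\section{Related Work}
The closest work is~\cite{SF}. Following~\cite{EK}, it starts from a tail bound for the Wasserstein distance between a distribution and its empirical measure~\cite[Theorem~2]{FG}, takes union bounds over batches and coordinates, and integrates. That tail bound is proved by a multiscale coupling, Poissonization, de-Poissonization and a separate treatment of unbounded supports. Quoting the expectation bound~\cite[Theorem~1]{FG} instead gives the shortest earlier route that we know of, but it still relies on the multiscale coupling.

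Later analyses of optimization under drift~\cite{CDH,PFS} assume a conditionally unbiased gradient with bounded variance. This corresponds to $q=1$, where the variance calculation in Lemma~\ref{lem:variance} below is all that is needed. For $q>1$ the estimate $\eta_t(x_t)$ is in general biased, even without drift. The passage from gradient errors to dynamic regret by contraction is standard~\cite{MSJR,DBTR}, and we follow it as~\cite{SF} does.

Our proof uses the idea of algorithmic stability~\cite{BE}. Hardt, Recht and Singer~\cite{HRS} derived stability from the nonexpansiveness of gradient steps. Agarwal et al.~\cite{AAKTZ} applied it to methods that take several steps on one batch, and Lei~\cite{Lei} used stability to compare empirical and population gradients. These results concern identically distributed data and stability under a worst-case change of one sample, which can fail here because $w$ is unbounded. We instead use an auxiliary run in which part of the empirical loss is replaced by its expectation. This device is borrowed from leave-one-out analyses of nonconvex estimation~\cite{MWCC}. Our contribution is to show that, applied to a whole batch, it removes optimal-transport theory from the proof of~\eqref{eq:SF}.

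\section{Wasserstein Distance}
Fix any norm on $\R^{n_w}$. For distributions $\PP,\QQ$ with finite means, $\W(\PP,\QQ)$ is the infimum of $\E\|w-w'\|$ over all couplings of $w\sim\PP$ and $w'\sim\QQ$. If $\phi$ is real-valued and $L$-Lipschitz, then $|\E\phi(w)-\E\phi(w')|\le L\,\E\|w-w'\|$ for every coupling. Hence
\begin{equation}\label{eq:W}
|\E^{\PP}\phi-\E^{\QQ}\phi|\le L\,\W(\PP,\QQ).
\end{equation}
This is the only property of $\W$ that we need.

\section{Online Stochastic Optimization}
On $\R^{n_x}$, the Euclidean norm is written $\|\cdot\|$ and the maximum norm $\|\cdot\|_\infty$. For a random vector $Z$, let $\|Z\|_{L^p}:=(\E\|Z\|^p)^{1/p}$. Two assumptions are in force throughout.

\begin{assumption}\label{as:f}
The loss and the distributions satisfy the following conditions:
\begin{itemize}
\item[(a)] $f$ is $\PP_t$-integrable in $w$ and twice continuously differentiable in $x$, with $\sigma I\preceq\nabla_x^2f\preceq L_xI$ and $\sigma>0$;
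\item[(b)] $\partial f(x,w)/\partial x_i$ is $L_w$-Lipschitz in $w$ for every $x$ and $i$;
\item[(c)] $\W(\PP_{t+1},\PP_t)\le\rho$ for every $t$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:w}
The samples $w_k^{(i)}\sim\PP_k$, for $1\le i\le m$ and $k\ge2-q$, are independent. There is $s<\infty$ such that $\E\|w-w'\|^2\le2s^2$ for independent $w,w'\sim\PP_k$ and every $k$.
\end{assumption}

Assumption~\ref{as:f} is contained in~\cite[Assumption~1]{SF}. Independence is left implicit there; see also Remark~\ref{rem:uniform}. Condition~\eqref{eq:light} gives $\E\|w\|^2\le A$, so it implies our moment condition with $s^2=2A$. By (b), the vector $\nabla_xf(x,w)$ is $K$-Lipschitz in $w$, where $K:=\sqrt{n_x}L_w$.

Define the gradient of batch $k$, its deviation from the mean, and the window average by
\[
g_k(x):=\frac1m\sum_{i=1}^m\nabla_xf(x,w_k^{(i)}),\qquad D_k:=g_k-\nabla F_k,\qquad \eta_t:=\frac1q\sum_{k=t-q+1}^tg_k.
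\]
Let $h$ be closed, proper and convex, and let $\prox_{h,\alpha}(u)$ be the minimizer of $h(x)+\|x-u\|^2/(2\alpha)$. Given a deterministic starting point $x_1$ and deterministic step sizes $\alpha_t\in(0,2/L_x)$, the method and its gradient error are
\begin{equation}\label{eq:alg}
x_{t+1}=\prox_{h,\alpha_t}\big(x_t-\alpha_t\eta_t(x_t)\big),\qquad \epsilon_t:=\nabla F_t(x_t)-\eta_t(x_t).
\end{equation}
We begin with two textbook facts.

\begin{lemma}\label{lem:step}
The map $D_k$ is $L_x$-Lipschitz, and $\E D_k(x)=0$ for each $x$. If $g$ is $\eta_t$ or $\nabla F_t$ and $\alpha\in(0,2/L_x)$, then for all $x,y,b\in\R^{n_x}$,
\[
\big\|\prox_{h,\alpha}\big(x-\alpha g(x)\big)-\prox_{h,\alpha}\big(y-\alpha g(y)+\alpha b\big)\big\|\le r\|x-y\|+\alpha\|b\|,
\]
where $r:=\max\{|1-\alpha\sigma|,|1-\alpha L_x|\}<1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\begin{lemma}\label{lem:variance}
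Let $\beta_p:=\sup_{k,x}\|D_k(x)\|_{L^p}$, where $x$ ranges over deterministic points. Then $\beta_1\le\beta_2\le Ks/\sqrt m$.
\end{lemma}

\begin{proof}
The vector $D_k(x)$ is an average of $m$ independent centered vectors. So, for independent $w,w'\sim\PP_k$,
\[
\E\|D_k(x)\|^2=\frac1{2m}\E\|\nabla_xf(x,w)-\nabla_xf(x,w')\|^2\le\frac{K^2s^2}{m}.\qedhere
\]
\end{proof}

The main result transfers this estimate from deterministic points to the iterates.

\begin{theorem}\label{thm:main}
For every $t\ge1$ and $p\in\{1,2\}$,
\[
\|\epsilon_t\|_{L^p}\le\frac{K(q-1)\rho}{2}+\Big(2-\frac1q\Big)\beta_p
\le\Delta_0:=\frac{K(q-1)\rho}{2}+\Big(2-\frac1q\Big)\frac{Ks}{\sqrt m}.
\]
If $\epsilon_t$ is measured in the maximum norm, the drift term $K(q-1)\rho/2$ can be replaced by $L_w(q-1)\rho/2$.
\end{theorem}

\begin{proof}
Write
\begin{equation}\label{eq:split}
\epsilon_t=\frac1q\sum_{k=t-q+1}^t\Big[(\nabla F_t-\nabla F_k)(x_t)-D_k(x_t)\Big]
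\end{equation}
and fix $k$ in this range. Applying~\eqref{eq:W} to each of the $t-k$ steps from $\PP_k$ to $\PP_t$ shows that every coordinate of $\nabla F_t-\nabla F_k$ is bounded by $L_w\rho(t-k)$. Its Euclidean norm is thus at most $K\rho(t-k)$.

To bound $D_k(x_t)$, let $y_1=x_1,y_2,\dots,y_t$ be the iterates of~\eqref{eq:alg} when $g_k$ is replaced by $\nabla F_k$. They are functions of the other batches only. Conditioning on those batches gives
\begin{equation}\label{eq:indep}
\|D_k(y_j)\|_{L^p}\le\beta_p\quad\text{for every }j.
\end{equation}
The two runs agree up to time $k':=\max\{k,1\}$. For $k'\le j<t$, the second run uses $\eta_j-D_k/q$ in place of $\eta_j$, so Lemma~\ref{lem:step} and $\alpha_j<2/L_x$ give
\[
\|x_{j+1}-y_{j+1}\|\le\|x_j-y_j\|+\frac{2}{qL_x}\|D_k(y_j)\|.
\]
Summing over $j$ and using that $D_k$ is $L_x$-Lipschitz, we obtain
\[
\|D_k(x_t)\|\le\|D_k(y_t)\|+L_x\|x_t-y_t\|\le\|D_k(y_t)\|+\frac2q\sum_{j=k'}^{t-1}\|D_k(y_j)\|.
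\]
By~\eqref{eq:indep}, $\|D_k(x_t)\|_{L^p}\le(1+2(t-k)/q)\beta_p$. Insert the two bounds into~\eqref{eq:split}. The average of $t-k$ over the window is $(q-1)/2$, which gives the first inequality in either norm. The second is Lemma~\ref{lem:variance}.
\end{proof}

It remains to compare constants with~\eqref{eq:SF}. Let $\QQ_k$ be the empirical distribution of batch $k$. In~\cite{SF}, where $n_w\ne2$, the pair $c_1,c_2$ is chosen so that, for all $k$,
\begin{equation}\label{eq:tail}
\PP\{\W(\QQ_k,\PP_k)>u\}\le
\begin{cases}
c_1\exp(-c_2mu^d),&0<u\le1,\\
c_1\exp(-c_2mu^a),&u>1.
\end{cases}
\end{equation}
We do not need to know that such a pair exists, because we can give explicit constants. Part (ii) below only shows that nothing is lost against any choice allowed in~\cite{SF}.

\begin{corollary}[Theorem~1 of Shames and Farokhi]\label{cor:SF}
Under~\eqref{eq:light},
\[
\E\|\epsilon_t\|_\infty\le\Delta
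\qquad\text{and}\qquad
\E\|\epsilon_t\|\le\frac{\sqrt{n_x}L_w(q-1)\rho}{2}+qn_xL_w\kappa_m.
\]
These bounds hold (i) with $c_1=\sqrt{8A}$ and $c_2=1$, in every dimension $n_w$, and (ii) with any $c_1,c_2$ that satisfy~\eqref{eq:tail}.
\end{corollary}

\begin{proof}
Since $2-1/q\le q$ and $K\le n_xL_w$, it suffices to check that $\beta_1\le K\kappa_m$. Note that
\[
\kappa_m=c_1\int_0^\infty\big(e^{-c_2mu^d}+e^{-c_2mu^a}\big)\,\mathrm du\ge c_1(c_2m)^{-1/d}\int_0^1e^{-u}\,\mathrm du\ge\frac{c_1}{2(c_2m)^{1/d}}.
\]
In case (i), take $s=\sqrt{2A}$. Then $\kappa_m\ge s/\sqrt m$, and Lemma~\ref{lem:variance} applies. In case (ii),~\eqref{eq:W} and~\eqref{eq:tail} give $\E\|D_k(x)\|\le K\,\E\W(\QQ_k,\PP_k)\le K\kappa_m$.
\end{proof}

\begin{remark}\label{rem:uniform}
Although~\eqref{eq:SF} is stated at $x_t$, the argument in~\cite{SF} also covers dependent batches and arbitrary data-dependent points. This extension is not used below, but it too has a short proof without~\eqref{eq:tail}, given in Appendix~\ref{app:uniform}. Assume~\eqref{eq:light}, $n_w\neq2$, and independence within each batch only. Then
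\[
\E\sup_x\|D_k(x)\|_\infty\le CL_wm^{-1/d},
\]
where $C$ depends only on $a$, $A$, $n_w$ and the norm on $\R^{n_w}$. By~\eqref{eq:split}, both bounds of Corollary~\ref{cor:SF} then hold at any random point, with $c_1=2C$ and $c_2=1$.
\end{remark}

We turn to the consequences for tracking. From now on the step size is a constant $\alpha\in(0,2/L_x)$, and $r$ is as in Lemma~\ref{lem:step}. Let $x_t^*$ minimize $\Phi_t:=F_t+h$. In the terminology of~\cite{SF}, $e_t:=\|x_t-x_t^*\|$ is the \emph{tracking error} and $\bar e_t:=\|x_{t+1}-x_t^*\|$ is the \emph{estimation error}. Put $v_t:=\|x_{t+1}^*-x_t^*\|$ and $V_T:=\sum_{t=1}^{T-1}v_t$.

\begin{lemma}\label{lem:track}
We have $v_t\le v:=K\rho/\sigma$ and
\begin{equation}\label{eq:rec}
\bar e_t\le re_t+\alpha\|\epsilon_t\|,\qquad e_{t+1}\le\bar e_t+v_t.
\end{equation}
Consequently,
\begin{equation}\label{eq:track}
\|e_t\|_{L^2}\le r^{t-1}e_1+\frac{v+\alpha\Delta_0}{1-r},\qquad
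\|\bar e_t\|_{L^2}\le r^te_1+\frac{rv+\alpha\Delta_0}{1-r}.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

Letting $t\to\infty$ gives a mean-square form of~\cite[Lemma~5]{SF}. The second moment matters for the penalty method, because the regret grows quadratically with the error when the gradients are unbounded.

\begin{theorem}\label{thm:regret}
Let $E_T:=\sum_{t=1}^T\|\epsilon_t\|$ and $\widetilde E_T:=\sum_{t=1}^T\|\epsilon_t\|_{L^2}\le T\Delta_0$.
\begin{itemize}
\item[(a)] Let $h$ be the indicator of a closed convex set $\mathcal X$ containing $x_1$, and let $\|\nabla F_t\|\le G$ on $\mathcal X$ for all $t$. Then
\begin{align*}
\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^*)\big)&\le\frac{G}{1-r}\big[e_1-re_T+\alpha E_{T-1}+V_T\big],\\
\sum_{t=1}^T\big(F_t(x_{t+1})-F_t(x_t^*)\big)&\le\frac{G}{1-r}\big[\bar e_1-r\bar e_T-\alpha\|\epsilon_1\|+\alpha E_T+rV_T\big].
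\end{align*}
\item[(b)] Let $h$ be $L_h$-Lipschitz, and put $G_0:=\frac{L_x}{2}\big(re_1+\frac{v+\alpha\Delta_0}{1-r}\big)+2L_h$. Then
\begin{align*}
\sum_{t=1}^T\big(\E\Phi_t(x_t)-\Phi_t(x_t^*)\big)&\le\frac{L_x}{2}e_1^2+\frac{G_0}{1-r}\big[e_1+\alpha\widetilde E_{T-1}+V_T\big],\\
\sum_{t=1}^T\big(\E\Phi_t(x_{t+1})-\Phi_t(x_t^*)\big)&\le\frac{G_0}{1-r}\big[re_1+\alpha\widetilde E_T+rV_T\big].
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:regret}.
\end{proof}

Part (a) is~\cite[Theorem~2]{SF}. Part (b) covers the penalty $h=\lambda\sum_{i=1}^{n_c}\max\{-\psi_i,0\}$ for concave $L_c$-Lipschitz constraints $\psi_i\ge0$, with $L_h=\lambda n_cL_c$. The corresponding result~\cite[Theorem~3]{SF} has the constant
\[
\overline G=\frac{1+r}{\alpha}\Big[re_1+\alpha\Delta+\frac{\alpha\Delta+\sqrt{n_x}\,v}{1-r}\Big]+2\Delta+2L_h
\]
in place of $G_0$. Since $L_x\le(1+r)/\alpha$, we have $G_0\le\overline G$ whenever $\Delta_0\le\Delta$. That result also omits the term $L_xe_1^2/2$ and has $\E\|\epsilon_t\|$ in place of $\|\epsilon_t\|_{L^2}$. As we show next, each of these two differences makes it fail.

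\section{Illustrative Example}\label{sec:example}
Let $w$ be scalar and let $f(x,w)=\frac12\|x-w\mathbf 1\|^2$, where $\mathbf 1$ is the all-ones vector. Then $\sigma=L_x=L_w=1$ and $\epsilon_t=(\bar w_t-\E^{\PP_t}w)\mathbf 1$, where $\bar w_t$ is the sample mean over the window.

If $q=1$ and $\PP_t$ has variance $s^2$, then $\|\epsilon_t\|_{L^2}=s\sqrt{n_x/m}=\Delta_0$, so Theorem~\ref{thm:main} holds with equality. Equality also holds if $q=2$ and $\PP_t$ is the point mass at $(-1)^t\rho/2$, with $\rho>0$. In that case $s=0$ and $\|\epsilon_t\|=\sqrt{n_x}\rho/2$ for every $m$, whereas $\Delta\to\rho/2$ as $m\to\infty$. The factor $\sqrt{n_x}$ in the Euclidean bound is therefore necessary.

Now take $n_x=q=m=T=\alpha=1$ and $h(x)=\max\{-x,0\}$. For every $t$, let $w=M>0$ with probability $\theta:=e^{-M^2}$ and $w=0$ otherwise. Then $r=\rho=0$, the penalty is exact, $x_1^*=\theta M$ and $x_2=w_1^{(1)}$. Condition~\eqref{eq:light} holds with $a=A=2$, so $\overline G=4\Delta+2$ depends on neither $M$ nor $x_1$. For $x_1\ge0$, the two inequalities of~\cite[Theorem~3]{SF} read
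\[
\tfrac12e_1^2\le\overline Ge_1,\qquad \tfrac12\theta(1-\theta)M^2\le2\overline G\,\theta(1-\theta)M.
\]
The first fails for large $x_1$. The second fails for $M>4\overline G$, even when $e_1=0$.

\section{Conclusions and Future Work}
The gradient-error theorem of Shames and Farokhi follows from the nonexpansiveness of the proximal-gradient step and the variance of a sample mean. The Wasserstein distance is needed only to measure the drift. Our sampling term stays bounded as the window grows, but it does not decrease, because we treat the batches one at a time. A natural next step is an equally short argument that captures the cancellation between batches.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
The Hessian of $f$ is bounded and its gradient is integrable, so we may differentiate $F_k$ twice under the expectation. Thus $\E D_k(x)=0$, and the Jacobians of $g_k$, $\eta_t$ and $\nabla F_k$ are symmetric with eigenvalues in $[\sigma,L_x]$. It follows that the Jacobian of $D_k$ has norm at most $L_x$, and that of $x\mapsto x-\alpha g(x)$ has norm at most $r$. Finally, $\prox_{h,\alpha}$ is $1$-Lipschitz: if it maps $u,u'$ to $z,z'$, then $u-z\in\alpha\partial h(z)$ and $u'-z'\in\alpha\partial h(z')$, so monotonicity of $\partial h$ gives $\|z-z'\|^2\le\langle u-u',z-z'\rangle$. \qed

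\section{Proof of Remark~\ref{rem:uniform}}\label{app:uniform}
This is Dudley's multiscale argument~\cite{Dudley}, with a weighted Cauchy--Schwarz inequality in the spirit of~\cite{HK}. Rounding toward zero avoids the decomposition into annuli used in~\cite{FG}.

Write $n=n_w$ and let $|\cdot|$ be the maximum norm on $\R^n$. The constant $C$ may change from line to line. By equivalence of norms and $a>1$, we have $\E^{\PP_k}e^{|w|}\le C$. It suffices to show that $\E S\le Cm^{-1/d}$, where $S$ is the supremum of $|\E^{\QQ_k}\phi-\E^{\PP_k}\phi|$ over all $\phi$ that are $1$-Lipschitz for $|\cdot|$ and vanish at $0$.

For $j\in\mathbb Z$, let $\pi_j$ round each coordinate toward zero to a multiple of $2^j$. Then $\pi_{j+1}\pi_j=\pi_{j+1}$, and $\pi_jw=0$ once $2^j>|w|$. For any $J\in\mathbb Z$,
\[
\phi(w)=\big[\phi(w)-\phi(\pi_Jw)\big]+\sum_{j\ge J}\big[\phi(\pi_jw)-\phi(\pi_{j+1}w)\big].
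\]
The first bracket is bounded by $2^J$. The $j$th summand is a function of $z=\pi_jw$ that is bounded by $2^j$ and vanishes at $z=0$. Let $p_{j,z}$ and $\hat p_{j,z}$ be the probabilities of $\{\pi_jw=z\}$ under $\PP_k$ and $\QQ_k$. With $z$ ranging over $2^j\mathbb Z^n\setminus\{0\}$,
\[
\E S\le2^{J+1}+\sum_{j\ge J}2^j\sum_z\E|\hat p_{j,z}-p_{j,z}|\le2^{J+1}+\sum_{j\ge J}2^j\sum_z\sqrt{p_{j,z}/m}.
\]
Since $|\pi_jw|\le|w|$, we have $\sum_zp_{j,z}e^{|z|}\le C$. Since $|z|\ge2^j$, every $u$ in the cube of side $2^j$ centered at $z$ has $|u|\le3|z|/2$, and hence $|z|\ge2^{j-1}+|u|/3$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_z\sqrt{p_{j,z}}\Big)^2\le C\sum_ze^{-|z|}\le C\,2^{-jn}e^{-2^{j-1}}\int_{\R^n}e^{-|u|/3}\,\mathrm du.
\]
Therefore $\E S\le2^{J+1}+Cm^{-1/2}\sum_{j\ge J}2^{j(1-n/2)}e^{-2^{j-2}}$. For $n=1$, the series converges over all of $\mathbb Z$, and we let $J\to-\infty$. For $n\ge3$, it is at most $C2^{J(1-n/2)}$, and we choose $J$ with $2^J\le m^{-1/n}<2^{J+1}$. \qed

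\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
The optimality condition $-\nabla F_t(x_t^*)\in\partial h(x_t^*)$ says that $x_t^*=\prox_{h,\gamma}(x_t^*-\gamma\nabla F_t(x_t^*))$ for every $\gamma>0$. Apply Lemma~\ref{lem:step} with $g=\nabla F_t$ and $x=x_t^*$. The choice $y=x_t$, $b=\epsilon_t$ gives the first inequality in~\eqref{eq:rec}, and the second is the triangle inequality. The choice $y=x_{t+1}^*$, $b=(\nabla F_t-\nabla F_{t+1})(y)$ with step size $1/L_x$ gives $v_t\le(1-\sigma/L_x)v_t+K\rho/L_x$, that is, $v_t\le v$. Taking $L^2$ norms in~\eqref{eq:rec}, using Theorem~\ref{thm:main} and iterating gives~\eqref{eq:track}. \qed

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
By~\eqref{eq:rec}, $e_{t+1}\le re_t+\alpha\|\epsilon_t\|+v_t$ and $\bar e_{t+1}\le r\bar e_t+\alpha\|\epsilon_{t+1}\|+rv_t$. Summing over $1\le t<T$ gives
\begin{equation}\label{eq:sums}
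\begin{aligned}
(1-r)\sum_{t=1}^Te_t&\le e_1-re_T+\alpha E_{T-1}+V_T,\\
(1-r)\sum_{t=1}^T\bar e_t&\le\bar e_1-r\bar e_T-\alpha\|\epsilon_1\|+\alpha E_T+rV_T.
\end{aligned}
\end{equation}
Part (a) follows because the iterates lie in $\mathcal X$, where $F_t$ is $G$-Lipschitz.

For (b), the optimality condition gives $\|\nabla F_t(x_t^*)\|\le L_h$. Hence
\[
\Phi_t(x)-\Phi_t(x_t^*)\le\frac{L_x}{2}\|x-x_t^*\|^2+2L_h\|x-x_t^*\|.
\]
Take expectations and use~\eqref{eq:track}. The expected gap at $x_{t+1}$ is at most $G_0\|\bar e_t\|_{L^2}$. The expected gap at $x_t$ is at most $G_0\|e_t\|_{L^2}$ for $t\ge2$, and at most $L_xe_1^2/2+G_0e_1$ for $t=1$. By Minkowski's inequality, the $L^2$ norms of $e_t$, $\bar e_t$ and $\epsilon_t$ also satisfy~\eqref{eq:rec}, and so they satisfy~\eqref{eq:sums} with $\widetilde E$ in place of $E$. Dropping the terms $-r\|e_T\|_{L^2}$ and $-r\|\bar e_T\|_{L^2}$ and using $\|\bar e_1\|_{L^2}-\alpha\|\epsilon_1\|_{L^2}\le re_1$ gives (b). \qed

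\end{document}
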